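# HOW MANY ROUNDS DOES AN ADVERSARY NEED? THE OPTIMAL COMPLEXITY OF VERTICAL FEDERATED ADVERSARIAL LEARNING WITH LAZY AND PARALLEL BACKPROPAGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DecVFAL accelerates Vertical Federated Adversarial Learning (VFAL) by taking lazy steps in the bottom module and overlapping full propagations through the other modules. With a fixed number of propagations per sample, its guarantee is an $\mathcal O(1/\sqrt{\mathcal K})$ rate plus an error floor. We determine the best guarantee that these two mechanisms allow, for fresh samples and a quadratically penalized, strongly concave inner problem. In our model the bottom module is free and has output width $m$, at most its input dimension. Each sample visits the remaining modules in at most $M$ sequential rounds of $\mathcal O(\varepsilon^{-b})$ parallel propagations. The gradient of those modules has $s$ bounded derivatives in the embedding and is mean-square Lipschitz in the parameters. We prove that the optimal expected number of propagations for reaching an $\varepsilon$-stationary point, uniformly over the number of parameters, is

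$$\varepsilon^{-2-\max\{1,a\}},\qquad\text{where}\quad a\,s^M+\min\{a,b\}\,(s+\dots+s^{M-1})=m .$$

The upper and lower bounds match up to constants, apart from logarithmic factors when $a=1$, or when $s=1$ and $b<a$. In particular, with rounds of unlimited size and $s=1$, the rate $\mathcal K^{-1/2}$ is attainable without a floor exactly when $M\ge m/2$. If $s\ge2$, rounds of sufficiently large constant size attain it exactly when $M\ge\log_s(m/2)$. The results concern exponents as $\varepsilon\to0$, and the constants can be exponential in $m$.

## 1 INTRODUCTION

In Vertical Federated Learning (VFL), one network is divided among clients and a server. Adversarial training of such a network is slow because every sample carries its own maximization problem, and each gradient of that problem crosses all participants. DecVFAL (Anonymous) reduces this cost in two ways. *Lazy sequential backpropagation* freezes the costate, that is, the gradient of the loss with respect to the bottom module's output, and updates the perturbation using the bottom module alone. *Decoupled parallel backpropagation* keeps several propagations in flight at once.

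For $M$ full propagations per sample and $N$ lazy steps per propagation, Corollary 1 of that paper bounds the mean squared gradient after $\mathcal K$ iterations by $\mathcal O(1/\sqrt{\mathcal K})+\mathcal O(N/M)$. The second term does not vanish with more training. The standard remedies solve the inner problem more and more accurately, on all samples or on a random few. They need an unbounded number of sequential propagations on a sample, which is the delay that decoupling was meant to avoid. This leaves a question:

*If lazy steps are free and propagations may run in parallel, but each sample can wait for only $M$ sequential rounds, how fast can robust training converge?*

**Contributions.** We answer this question in the model of Section 3, where a round holds $\mathcal O(\varepsilon^{-b})$ propagations and $b\in[0,\infty]$.

**(i)** We give an algorithm with no error floor for every $M\ge1$, provided rounds can hold a sufficiently large constant number of propagations. Its expected cost is $\mathcal O(\varepsilon^{-2-\max\{1,a\}})$, with an extra factor $\log^2(1/\varepsilon)$ at $a=1$. The exponent does not depend on the input dimension, and the bottom module needs only two derivatives.

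**(ii)** We prove a lower bound with the same exponent for all randomized algorithms, when the number of parameters is large. It allows unlimited lazy computation, adaptive round sizes and any interleaving of samples.

**(iii)** We deduce how many rounds give the rate $\mathcal K^{-1/2}$, and how many give $\mathcal K^{-2/3}$, which under our assumptions is optimal even with exact adversarial examples. With rounds of unlimited size, one extra derivative of the upper modules reduces these numbers from linear to logarithmic in $m$. We also show that lazy steps are necessary for an exponent independent of the input dimension.

## 2 RELATED WORKS

**Adversarial training with inexact attacks.** Sinha et al. (2018) introduced the penalized formulation that we use. They and Wang et al. (2019) bound the error caused by an inexact inner maximizer. Frozen costates come from YOPO (Zhang et al., 2019), whose convergence was analyzed by Seidman et al. (2020). DecVFAL adds the delayed gradients of Huo et al. (2018). All these guarantees retain a floor when the inner budget is fixed.

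**Bias and variance reduction.** Multilevel Monte Carlo (Giles, 2008) has been used to reduce the bias of inner solvers (Asi et al., 2021a). Hu et al. (2023) obtain $\widetilde{\mathcal O}(\varepsilon^{-4})$ complexity for bilevel problems with one inner problem per sample. Their longest inner loop grows as $\varepsilon\to0$. With exact sample gradients and mean-square smoothness, the optimal complexity is $\varepsilon^{-3}$ (Fang et al., 2018; Arjevani et al., 2023). Our outer loop uses nested variance reduction (Zhou et al., 2018) on a binary tree (Asi et al., 2021b).

**Lower bounds and limited adaptivity.** Colin et al. (2019) show that pipelining cannot remove the dependence on depth in high-dimensional smooth optimization. Recent minimax lower bounds (Zhang et al., 2026; Zhou, 2026) concern one inner variable shared by all samples, with no round limit per sample. Brânzei & Li (2022) and Zhou et al. (2025) study the trade-off between rounds and queries for a single function in fixed dimension. Refining a grid over several rounds is standard in that setting, and raising the order of convergence by interpolation is classical (Traub, 1964).

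Our lower bound uses the chain of Carmon et al. (2020), the gating idea of Arjevani et al. (2023), and hidden random directions (Woodworth & Srebro, 2016). Its $\varepsilon^{-3}$ part is their argument adapted to our model. The new ingredients are an inner problem whose information is revealed at a controlled rate in every round, and an estimator that attains this rate.

## 3 PROBLEM DEFINITION

**Notations.** A sample $\xi$ contains all parties' features and the label. The parameters are $\Theta\in\mathbb R^D$ and the perturbation is $\eta\in\mathbb R^d$. The clients' bottom modules together compute the embedding $f_\xi(\eta,\Theta)\in\mathbb R^m$, where $m\le d$. The remaining modules and the loss form a scalar function $h_\xi(u,\Theta)$ of the embedding $u$. We write $\nabla h_\xi$ for its gradient in both arguments. Norms are Euclidean or operator norms, and $\mathbb B$ is the closed unit ball of $\mathbb R^m$.

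**Vertical Federated Adversarial Learning.** We minimize

$$\mathcal R(\Theta)=\mathbb E_\xi\max_{\eta}\mathcal A_\xi(\eta,\Theta),\qquad \mathcal A_\xi(\eta,\Theta)=h_\xi(f_\xi(\eta,\Theta),\Theta)-\tfrac12\|\eta\|^2. \tag{3.1}$$

The penalty supplies the strong concavity that the analysis of DecVFAL assumes. Fix $z\in(0,1)$ and an integer $s\ge1$. The following bounds hold everywhere, for every sample.

**Assumption 1 (Strong concavity).** The maps $f_\xi$ and $h_\xi$ are $C^2$. The first and second derivatives of $f_\xi$ have norm at most $1$, and $\|\nabla_uh_\xi\|\le1$. Moreover, $\sup\|\partial_\eta^2f_\xi\|+\sup\|\partial_u^2h_\xi\|\le1-z$.

**Assumption 2 (Smoothness in the embedding).** The map $u\mapsto\nabla h_\xi(u,\Theta)$ is $C^s$, and $\|\partial_u^k\nabla h_\xi\|\le1$ for $1\le k\le s$.

**Assumption 3 (Smoothness in the parameters).** We have $\|\nabla_\Theta h_\xi\|\le L_\xi$ and $\|\partial_\Theta^2h_\xi\|\le L_\xi$, where $\mathbb EL_\xi^2\le1$. Also, $\mathcal R(0)$ is finite and $\mathcal R(0)-\inf\mathcal R\le1$.

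The case $s=1$ is the Lipschitz-gradient setting of the DecVFAL analysis.

**Round-limited algorithms.** An algorithm draws independent samples and has free access to their bottom modules. A *full propagation*, or query, chooses a sample and any point $(u,\Theta)$, and returns $h_\xi$ and $\nabla h_\xi$ there. A *round* is a set of queries to one sample, all chosen before any of them is answered.

Each sample receives at most $M$ rounds during the whole run. Each round has at most $B\varepsilon^{-b}$ queries, and $b=\infty$ means that there is no size limit. Randomization, memory and all other computation are unrestricted. The *cost* is the worst-case expected total number of queries. The algorithm *succeeds* if its output satisfies $\mathbb E\|\nabla\mathcal R(\hat\Theta)\|^2\le\varepsilon^2$ on every instance.

Pipelined schedules fit this model. If an answer can first be used $k$ propagations later, then $k$ consecutive propagations form one round.

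**The exponent.** Let $a$ be the unique positive solution of

$$a\,s^M+\min\{a,b\}\sum_{i=1}^{M-1}s^i=m. \tag{3.2}$$

Note that $a\le m$. Constants $C$, and those in $\mathcal O$ and $\Omega$, may depend on $m,s,M,b,z$, and in lower bounds on $B$. They never depend on $\varepsilon,d,D$.

## 4 METHODOLOGY

### 4.1 LAZY BACKPROPAGATION AS A FIXED-POINT PROBLEM

Fix a sample and drop its index. For a frozen costate $p\in\mathbb B$, lazy gradient ascent converges to

$$\eta(p,\Theta)=\operatorname*{argmax}_\eta\ \langle p,f(\eta,\Theta)\rangle-\tfrac12\|\eta\|^2 .$$

This point and its embedding $u(p,\Theta)=f(\eta(p,\Theta),\Theta)$ cost nothing. One full propagation returns the updated costate $P(p,\Theta)=\nabla_uh(u(p,\Theta),\Theta)$. We call $\|p-P(p,\Theta)\|$ the *residual* of $p$.

**Lemma 1. Reduce to the costate.** *The maps $\eta(p,\Theta)$ and $u(p,\Theta)$ are $C$-Lipschitz. The map $P(\cdot,\Theta)$ has a unique fixed point $p^*(\Theta)\in\mathbb B$, which is $C$-Lipschitz in $\Theta$, and*

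$$z\|p-p^*\|\le\|p-P(p,\Theta)\|\le2\|p-p^*\|\qquad(p\in\mathbb B). \tag{4.1}$$

*The inner maximizer is $\eta^*=\eta(p^*,\Theta)$. The function $g^*_\xi(\Theta)=\nabla_\Theta\mathcal A_\xi(\eta^*,\Theta)$ is bounded by $1+L_\xi$, is $C(1+L_\xi)$-Lipschitz, and has mean $\nabla\mathcal R(\Theta)$.*

### 4.2 PARALLEL REFINEMENT WITH A SAMPLED FIRST ROUND

**One round.** For $0<r\le1$, let $\mathcal G_r=r\mathbb Z^m\cap\mathbb B$. To *probe* $p\in\mathcal G_r$ is to query the embeddings

$$u(p,\Theta)+r\nu,\qquad \nu\in\mathbb N_0^m,\quad \nu_1+\dots+\nu_m\le s-1 .$$

A probe reveals the residual of $p$. It also determines a polynomial of degree at most $s-1$ that interpolates $\nabla h(\cdot,\Theta)$ at these points.

Let $\hat p_r$ be the point of $\mathcal G_r$ with the smallest residual. Throughout, ties are broken lexicographically. Let $(\Pi_u,\Pi_\Theta)$ be the interpolant obtained by probing $\hat p_r$, and put $C_1=2\sqrt m/z$. Using only the bottom module, compute

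$$p_r^+=\operatorname*{argmin}_{p\in\mathbb B,\ \|p-\hat p_r\|\le C_1r}\|p-\Pi_u(u(p,\Theta))\|,\qquad g_r=\Pi_\Theta(u(p_r^+,\Theta))+\partial_\Theta f(\eta(p_r^+,\Theta),\Theta)^\top p_r^+ .$$

**Lemma 2. Bound the error of one round.** *The residual of $\hat p_r$ is at most $2\sqrt m\,r$, and $\|\hat p_r-p^*\|\le C_1r$. Moreover, $\|p_r^+-p^*\|+\|g_r-g^*\|\le C_2r^s$ for a constant $C_2$.*

**$M$ rounds.** For an accuracy $\delta\in(0,1]$, put $b'=\min\{a,b\}$ and

$$r_1=\delta^{a/m},\qquad r_{i+1}=r_i^s\,\delta^{b'/m}.$$

Equation (3.2) says exactly that $r_M^s=\delta$. Round 1 probes all of $\mathcal G_{r_1}$. Round $i+1$ probes the points of $\mathcal G_{r_{i+1}}$ within distance $(C_1+C_2)r_i^s$ of $p^+_{r_i}$. By Lemma 2, these include $\hat p_{r_{i+1}}$, and there are at most $C\delta^{-b'}$ of them. The output $\tilde g_\xi(\Theta,\delta):=g_{r_M}$ satisfies

$$\|\tilde g_\xi(\Theta,\delta)-g^*_\xi(\Theta)\|\le C_2\delta. \tag{4.2}$$

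Write $G_\delta(\Theta)=\mathbb E_\xi\tilde g_\xi(\Theta,\delta)$.

**Sampling the first round.** The first round above has about $\delta^{-a}$ queries, which may exceed the limit. We replace it by a guess that can be checked locally.

Suppose $\|\Theta-\Theta'\|\le\delta$. Put $r=\delta^{a/m}$ and $r'=(\delta/2)^{a/m}$. The estimator $\mathrm{Pair}(\Theta,\Theta',\delta)$ draws a fresh sample and a uniform point $q\in\mathcal G_r$, and proceeds as follows.

1. In round 1, probe the points within distance $C_3r$ of $q$, both in $\mathcal G_r$ at $\Theta$ and in $\mathcal G_{r'}$ at $\Theta'$. Here $C_3$ is a large constant.
2. Return $0$ unless, at $\Theta$, the point $q$ has residual at most $2\sqrt m\,r$ and is the best probed point of $\mathcal G_r$.
3. Otherwise, run rounds $2,\dots,M$ of both procedures in parallel and return $|\mathcal G_r|\big(\tilde g_\xi(\Theta',\delta/2)-\tilde g_\xi(\Theta,\delta)\big)$.

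**Lemma 3. Bound the sampled difference.** *This estimator has mean $G_{\delta/2}(\Theta')-G_\delta(\Theta)$ and second moment at most $C\delta^{2-a}$. It uses at most $M$ rounds of at most $C\delta^{-b'}$ queries each. Its expected number of queries is at most $C$.*

### 4.3 THE OUTER LOOP

A single telescoping sum handles both the change in accuracy and the movement of $\Theta$. Fix $n\ge1$, and for $0\le l\le n$ put

$$\delta_l=2^{-l},\qquad Z=\sum_{l=0}^n\delta_l^{(1-a)/2},\qquad N_l=\big\lceil Z\,\delta_l^{(3-a)/2}\delta_n^{-2}\big\rceil .$$

Let $t_l$ denote the largest multiple of $2^{n-l}$ that is at most $t$.

> **Algorithm 1.** Set $\Theta_0=0$. For $t=0,\dots,4^n-1$:
>
> 1. If $2^n$ divides $t$, set $Y_0$ to the average of $N_0$ fresh copies of $\tilde g_\xi(\Theta_t,1)$.
> 2. For $l=1,\dots,n$ in order, if $2^{n-l}$ divides $t$, set $Y_l$ to the average of $N_l$ fresh copies of $\mathrm{Pair}(\Theta_{t_{l-1}},\Theta_t,\delta_{l-1})$.
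> 3. Set $v_t=\sum_{l=0}^nY_l$ and $\Theta_{t+1}=\Theta_t-\delta_nv_t/\|v_t\|$, with no step if $v_t=0$.
>
> **Output:** a uniformly random iterate from the half with the smallest $\|v_t\|$.

## 5 CONVERGENCE ANALYSIS

Both theorems use Assumptions 1–3 and the model of Section 3.

**Theorem 1 (Upper bound).** *There is a constant $B_*$ such that the following holds for $B\ge B_*$ and $\varepsilon\in(0,1/2)$. For all $d$ and $D$, Algorithm 1 with $n=\log_2(1/\varepsilon)+\mathcal O(1)$ respects the round limits and succeeds. Its cost is*

$$\mathcal O(\varepsilon^{-3})\ \text{ if }a<1,\qquad \mathcal O(\varepsilon^{-3}\log^2(1/\varepsilon))\ \text{ if }a=1,\qquad \mathcal O(\varepsilon^{-2-a})\ \text{ if }a>1 .$$

**Theorem 2 (Lower bound).** *Fix $B\ge1$ and $d\ge m$. For every sufficiently small $\varepsilon$ there is a $D$ for which every successful algorithm obeys both of the following bounds.*

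*(i) Its cost is $\Omega(\varepsilon^{-2-a})$, except that for $s=1$ and $b<a$ the bound is $\Omega(\varepsilon^{-2-a}/\log^M(1/\varepsilon))$. This holds even on instances with $L_\xi\le1$ for every sample.*

*(ii) Its cost is $\Omega(\varepsilon^{-3})$. This holds even when $h_\xi$ does not depend on the embedding.*

In terms of the total number $\mathcal K$ of propagations, the optimal squared gradient therefore decays as $\mathcal K^{-2/(2+\max\{1,a\})}$, up to logarithms.

**Corollary 1 (Rounds needed).** *Let $B\ge B_*$. Up to logarithms, the rates $\mathcal K^{-1/2}$ and $\mathcal K^{-2/3}$ are attainable exactly under the conditions below.*

| Smoothness | Round size | $a$ | $\mathcal K^{-1/2}$ | $\mathcal K^{-2/3}$ |
|---|---|---|---|---|
| $s=1$ | unlimited | $m/M$ | $M\ge m/2$ | $M\ge m$ |
| $s\ge2$ | constant | $m/s^M$ | $M\ge\log_s(m/2)$ | $M\ge\log_sm$ |
| $s\ge2$ | unlimited | $m/\sum_{i=1}^Ms^i$ | $\sum_{i=1}^Ms^i\ge m/2$ | $\sum_{i=1}^Ms^i\ge m$ |

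If $s=1$ and rounds have constant size, as in DecVFAL, then $a=m$ for every $M$. For $m\ge3$, no such method can have the rate $\mathcal K^{-1/2}$ without a floor. Either larger rounds or smoother upper modules make it possible.

**Corollary 2 (Lazy steps are necessary).** *Suppose the bottom module is available only through queries for its value and Jacobian, which are charged and limited to $M$ rounds per sample. Then, for sufficiently large $D$, the cost is $\Omega(\varepsilon^{-2-d/M})$, even with $m=1$, $h_\xi(u,\Theta)=u$ and rounds of unlimited size. With a free bottom module, these instances cost $\mathcal O(\varepsilon^{-3})$.*

**Proof Sketch.** For the lower bound, the robust loss is a chain with about $\varepsilon^{-2}$ links. The next link is visible only within distance about $\varepsilon^{1/s}$ of a sample's inner maximizer. A query at distance $r$ from that maximizer reveals it only to precision about $r^s$. Hence one bit of precision gained by searching in round $i$ is worth $s^{M-i+1}$ bits at the end. Optimizing over the round sizes leads to (3.2), and each link costs about $\varepsilon^{-a}$ queries. Appendix A proves Theorem 1. Appendix B proves Theorem 2 and Corollary 2.

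## 6 CONCLUSIONS

With a free bottom module, equation (3.2) gives the optimal exponent of round-limited VFAL for every width, integer smoothness order, number of rounds and round-size exponent.

The result has several limits. Algorithm 1 establishes the exponent and is not proposed for practical use: its constants, including $B_*$, can be exponential in $m$, and it uses exact uncharged computations with the bottom module. Methods that revisit stored samples for arbitrarily many rounds are outside the model. Theorem 2(ii) uses the mean-square form of Assumption 3, whereas Theorem 2(i) does not. The logarithmic gaps at $a=1$, and at $s=1$ with $b<a$, remain open.

## REFERENCES

Anonymous. Accelerate vertical federated adversarial learning with dual-level decoupled backpropagation. Manuscript under review.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

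H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021a.

H. Asi, V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021b.

S. Brânzei and J. Li. The query complexity of local search and Brouwer in rounds. *COLT*, 2022.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

I. Colin, L. Dos Santos, and K. Scaman. Theoretical limits of pipeline parallel optimization and application to distributed deep learning. *NeurIPS*, 2019.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

Y. Hu, J. Wang, Y. Xie, A. Krause, and D. Kuhn. Contextual stochastic bilevel optimization. *NeurIPS*, 2023.

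Z. Huo, B. Gu, Q. Yang, and H. Huang. Decoupled parallel backpropagation with convergence guarantee. *ICML*, 2018.

J. Seidman, M. Fazlyab, V. Preciado, and G. Pappas. Robust deep learning as optimal control: Insights and convergence guarantees. *L4DC*, 2020.

A. Sinha, H. Namkoong, and J. Duchi. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.

J. Traub. *Iterative Methods for the Solution of Equations*. Prentice-Hall, 1964.

Y. Wang, X. Ma, J. Bailey, J. Yi, B. Zhou, and Q. Gu. On the convergence and robustness of adversarial training. *ICML*, 2019.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

D. Zhang, T. Zhang, Y. Lu, Z. Zhu, and B. Dong. You only propagate once: Accelerating adversarial training via maximal principle. *NeurIPS*, 2019.

S. Zhang, Q. Wu, and J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026.

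D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

H. Zhou, A. Han, A. Takeda, and M. Sugiyama. The adaptive complexity of finding a stationary point. *COLT*, 2025.

Q. Zhou. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877, 2026.

## A PROOF OF THE UPPER BOUND

### A.1 PROOF OF LEMMA 1

Put $\gamma=\sup\|\partial_\eta^2f\|$ and $\beta=\sup\|\partial_u^2h\|$, so that $\beta+\gamma\le1-z$. Both $\mathcal A$ and the lazy objective are $z$-strongly concave in $\eta$. The lazy maximizer solves $\eta=\partial_\eta f(\eta,\Theta)^\top p$. Subtracting two such equations gives

$$(1-\gamma)\|\eta(p,\Theta)-\eta(p',\Theta')\|\le\|p-p'\|+\|\Theta-\Theta'\| .$$

Thus $\eta$, $u$ and $P$ are $C$-Lipschitz. In $p$ alone, $P$ has Lipschitz constant at most $\beta/(1-\gamma)\le1-z$, and it maps $\mathbb B$ into itself. The contraction principle gives $p^*$, inequality (4.1), and the Lipschitz bound for $p^*(\Theta)$.

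At $\eta(p,\Theta)$ we have $\nabla_\eta\mathcal A=\partial_\eta f^\top(P-p)$. This vanishes at $p=p^*$, which identifies $\eta^*$. Therefore

$$g^*(\Theta)=\nabla_\Theta h(u(p^*,\Theta),\Theta)+\partial_\Theta f(\eta^*,\Theta)^\top p^* . \tag{A.1}$$

Assumptions 1–3 now give the stated bound and Lipschitz constant. The envelope theorem and dominated convergence give $\mathbb Eg^*_\xi=\nabla\mathcal R$. ∎

### A.2 PROOF OF LEMMA 2

Round each coordinate of $p^*$ toward zero to a multiple of $r$. The result lies in $\mathcal G_r$ and is within $\sqrt m\,r$ of $p^*$. Both claims about $\hat p_r$ follow from (4.1).

The probe nodes form the standard simplex lattice for interpolation of degree $s-1$. The interpolant reproduces the Taylor polynomial of that degree of $\nabla h(\cdot,\Theta)$ at $u(\hat p_r,\Theta)$. Within distance $Cr$ of this point, the Lagrange weights are bounded by a constant and the Taylor remainder is $\mathcal O(r^s)$. Hence

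$$\|(\Pi_u,\Pi_\Theta)(u(p,\Theta))-\nabla h(u(p,\Theta),\Theta)\|\le Cr^s\qquad(p\in\mathbb B,\ \|p-\hat p_r\|\le C_1r). \tag{A.2}$$

The constant is independent of $D$, because the weights are scalars.

The point $p^*$ is feasible in the definition of $p_r^+$, and its objective value is at most $Cr^s$ by (A.2). So $p_r^+$ has true residual at most $2Cr^s$, and (4.1) gives $\|p_r^+-p^*\|=\mathcal O(r^s)$. The right side of (A.1) is $C$-Lipschitz as a function of the costate. Combining this with (A.2) gives $\|g_r-g^*\|=\mathcal O(r^s)$. ∎

### A.3 PROOF OF LEMMA 3

Since $a\le m$, we have $r\ge\delta$ and $r/2\le r'\le r$. Round 1 therefore has a constant number of queries.

Suppose $q$ has residual at most $2\sqrt m\,r$. Then $\|q-p^*(\Theta)\|\le C_1r$ by (4.1). Lemmas 1 and 2 show that both $\hat p_r(\Theta)$ and $\hat p_{r'}(\Theta')$ lie within $2C_1r+C\delta$ of $q$. Choose $C_3$ so that this is at most $C_3r$.

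It follows that step 3 is reached exactly when $q=\hat p_r(\Theta)$. In that case, both best grid points have been found and probed, so both procedures can continue. Conditional on $\xi$, this event has probability $1/|\mathcal G_r|$. This proves the formula for the mean.

By (4.2) and Lemma 1,

$$\|\tilde g_\xi(\Theta',\delta/2)-\tilde g_\xi(\Theta,\delta)\|\le C(1+L_\xi)\delta .$$

Since $|\mathcal G_r|$ is of order $\delta^{-a}$, the second moment is at most $C\delta^{2-a}$. Each later round has at most $C\delta^{-b'}$ queries. The expected total is at most $C+C\delta^{a-b'}\le2C$. ∎

### A.4 PROOF OF THEOREM 1

Every step has length at most $\delta_n$, so $\|\Theta_{t_l}-\Theta_{t_{l-1}}\|\le\delta_l$. Thus Lemma 3 applies to every call. A copy of $\tilde g_\xi(\Theta,1)$ has constant cost and bounded second moment. All rounds have at most $C\delta_n^{-b'}$ queries, which respects the limit for a suitable $B_*$.

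Fix $t$. The estimates $Y_0,\dots,Y_n$ used at time $t$ were computed in this order. Each is unbiased given everything that precedes it, so their errors are orthogonal. Their conditional means telescope:

$$G_{\delta_0}(\Theta_{t_0})+\sum_{l=1}^n\big(G_{\delta_l}(\Theta_{t_l})-G_{\delta_{l-1}}(\Theta_{t_{l-1}})\big)=G_{\delta_n}(\Theta_t).$$

Put $\Delta_t=v_t-\nabla\mathcal R(\Theta_t)$. By Lemma 3 and (4.2),

$$\mathbb E\|\Delta_t\|^2\le C\delta_n^2+C\sum_{l=0}^n\frac{\delta_l^{2-a}}{N_l}\le C\delta_n^2+\frac{C\delta_n^2}{Z}\sum_{l=0}^n\delta_l^{(1-a)/2}=2C\delta_n^2 .$$

Lemma 1 shows that $\mathcal R$ is $C$-smooth. On every sample path,

$$\mathcal R(\Theta_{t+1})\le\mathcal R(\Theta_t)-\delta_n\|v_t\|+\delta_n\|\Delta_t\|+C\delta_n^2 .$$

Sum over the $4^n=\delta_n^{-2}$ steps. The average $\bar v$ of the numbers $\|v_t\|$ satisfies $\bar v\le C\delta_n+4^{-n}\sum_t\|\Delta_t\|$, so $\mathbb E\bar v^2\le C\delta_n^2$. Every iterate eligible for output has $\|v_t\|\le2\bar v$. Therefore

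$$\mathbb E\|\nabla\mathcal R(\hat\Theta)\|^2\le8\,\mathbb E\bar v^2+4\cdot4^{-n}\sum_t\mathbb E\|\Delta_t\|^2\le C\delta_n^2 .$$

Take the smallest $n\ge1$ for which this is at most $\varepsilon^2$.

Level $l$ is recomputed $1/(\delta_n\delta_l)$ times. The quantity rounded up in $N_l$ is at least $1$. The expected cost is therefore at most

$$C\sum_{l=0}^n\frac{N_l}{\delta_n\delta_l}\le2CZ^2\delta_n^{-3}.$$

Finally, $Z^2$ is $\mathcal O(1)$ if $a<1$, equals $(n+1)^2$ if $a=1$, and is $\mathcal O(\delta_n^{1-a})$ if $a>1$. ∎

## B PROOF OF THE LOWER BOUND

Fix a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to $1$ for $\|y\|\le1/2$ and to $0$ for $\|y\|\ge1$. We use the same radial profile in every dimension. Its first two derivatives have bounds independent of the dimension. In the instances for Theorem 2, $f_\xi(\eta,\Theta)$ is the first $m$ coordinates of $\eta$, so the bottom module carries no information.

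### B.1 A CHAIN WITH A REMOVABLE LAST LINK

Following Carmon et al. (2020), define

$$\Psi(t)=\begin{cases}0,&t\le1/2,\\ \exp(1-(2t-1)^{-2}),&t>1/2,\end{cases}\qquad \Phi(t)=\sqrt e\int_{-\infty}^te^{-v^2/2}\,dv .$$

Both functions are smooth, nonnegative and nondecreasing. They and their first two derivatives are bounded. Put $\omega(t,v)=\Psi(-t)\Phi(-v)-\Psi(t)\Phi(v)$. For $x\in\mathbb R^T$, with $x_0=1$, set

$$F(x)=\sum_{i=1}^T\omega(x_{i-1},x_i),\qquad H(x)=\sum_{i=1}^T\omega(x_{i-1},x_i)\,\zeta_i(x),\qquad\zeta_i(x)=\prod_{l\ge i}\chi(2x_l).$$

Let $U\in\mathbb R^{D\times T}$ have orthonormal columns $w_1,\dots,w_T$. For an absolute constant $\lambda\ge1$ chosen below, put $\varrho=2\lambda\sqrt T$ and

$$\hat F(y)=\chi(y/\varrho)F(U^\top y)+\lambda\sqrt T\sqrt{\varrho^2+\|y\|^2},\qquad\hat H(y)=\chi(y/\varrho)H(U^\top y).$$

**Lemma 4. Properties of the chain.** *The constants in this lemma are absolute.*

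1. *We have $\hat F(0)-\inf\hat F\le CT$, $\|\nabla\hat F\|\le C\sqrt T$ and $\|\nabla^2\hat F\|\le C$. The function $\hat H$ and its first two derivatives are bounded by $C$.*
2. *If $\|y\|\ge\varrho/2$ or $|\langle w_T,y\rangle|<1$, then $\|\nabla\hat F(y)\|\ge1/2$.*
3. *Suppose that $\|y\|\ge\varrho$, or that $|\langle w_l,y\rangle|<1/4$ for all $l>k$. Replacing $w_l$ by zero for all $l>k$ leaves the value and gradient of $\hat F-\hat H$ at $y$ unchanged. Replacing $w_l$ by zero for all $l>k+1$ does the same for both $\hat F$ and $\hat H$.*

*Proof.* (1) We have $|F|\le CT$ and $\|\nabla F\|\le C\sqrt T$. The Hessian of $F$ is tridiagonal with bounded entries. The bounds for $\hat F$ follow by the product rule.

The $i$-th term of $H$ vanishes with its first two derivatives unless $|x_{i-1}|>1/2$ and $|x_l|<1/2$ for all $l\ge i$. At most one index $i$ meets this condition, so it suffices to bound the derivatives of $\zeta_i$.

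Put $\pi_l=\chi(2x_l)$. A nonnegative function with bounded second derivative has squared derivative at most a constant times its value. Hence $(\pi_l')^2\le C(1-\pi_l)$, and

$$\|\nabla\zeta_i\|^2\le C\sum_{l\ge i}(1-\pi_l)\prod_{k\ge i,\ k\ne l}\pi_k\le C .$$

The last sum is the probability of exactly one failure in independent trials. Likewise, the squared Frobenius norm of the off-diagonal part of $\nabla^2\zeta_i$ is at most a constant times the probability of exactly two failures. The diagonal entries are bounded. This proves (1).

(2) The first term of $\hat F$ has gradient at most $C'\sqrt T$, with $C'$ independent of $\lambda\ge1$. When $\|y\|\ge\varrho/2$, the second term has gradient of norm at least $\lambda\sqrt{T/5}$. Taking $\lambda=\sqrt5(C'+1)$ settles this case.

Otherwise, let $x=U^\top y$ and take the first $j$ with $|x_j|<1$. All contributions to $-\partial_jF(x)$ are nonnegative. Since $|x_{j-1}|\ge1$, one of them is at least $\Psi(1)\Phi'(x_j)>1$. The second term of $\hat F$ has derivative at most $\lambda\sqrt T/\varrho=1/2$ in absolute value along $w_j$. This proves (2).

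(3) If $\|y\|\ge\varrho$, the cutoff and its gradient vanish. Otherwise, consider the open set where $|x_l|<1/4$ for all $l>k$. There, $\zeta_i=1$ for $i>k$, and the other $\zeta_i$ depend only on $x_1,\dots,x_k$. So $F-H$ depends only on those coordinates. The terms of $F$ with $i>k+1$ vanish, so $F$ and $H$ depend only on $x_1,\dots,x_{k+1}$. ∎

### B.2 FROM RARE QUERIES TO A COST BOUND

Consider instances indexed by $U$, with a sample distribution and bottom modules that do not depend on $U$. Write $y=\Theta/\sigma$ for a fixed $\sigma>0$. Suppose $(\xi,u)$ determines whether a query is *ordinary* or *revealing*, in the following sense.

- An ordinary answer depends on $U$ only through the value and gradient of $\hat F-\hat H$ at $y$.
- A revealing answer depends on $U$ only through the values and gradients of $\hat F$ and $\hat H$ at $y$.

**Lemma 5. Count the revealing queries.** *Consider an algorithm of cost at most $\mathcal K$. Suppose that, for every $U$, the probability that a sample receives a revealing query is at most $\pi_*$ times its expected number of queries. If $8M\pi_*\mathcal K\le T$, and $D$ is sufficiently large in terms of $T$ and $\mathcal K$, then for some $U$,*

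$$\Pr\big(\|\nabla\hat F(\hat\Theta/\sigma)\|\ge1/2\big)\ge1/2 .$$

*Proof.* Choose $U$ uniformly at random. Order the rounds of all samples consistently with their dependencies. Call a round revealing if it contains a revealing query.

The expected number of revealing rounds is at most $M\pi_*\mathcal K$. By Markov's inequality, with probability at least $3/4$ there are fewer than $T$ revealing rounds and at most $8\mathcal K$ queries.

Define a second run with the same samples and random seed, stopped before it exceeds $8\mathcal K$ queries. Consider a round preceded by $k$ revealing rounds. If it is not revealing, answer it with $w_l$ replaced by zero for all $l>k$. If it is revealing, do this for all $l>k+1$.

In the second run, every query or output chosen before the $l$-th revealing round is answered depends on $U$ only through $w_1,\dots,w_{l-1}$. Given these vectors, $w_l$ is uniform on a sphere in a subspace of dimension at least $D-T$. For such a point $y$,

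$$\Pr\big(\|y\|<\varrho,\ |\langle w_l,y\rangle|\ge1/4\big)\le\frac{16\varrho^2}{D-T}.$$

There are at most $T(8\mathcal K+1)$ pairs of an index and a point. For large $D$, none of these events occurs with probability at least $7/8$.

When none occurs, Lemma 4(3) shows by induction that the two runs agree until the second one stops. Thus, with probability at least $5/8$, the true output satisfies the hypothesis of Lemma 4(2). Averaging over $U$ finishes the proof. ∎

### B.3 THE HIDDEN MAXIMIZER

Fix $J\ge2$ and a small constant $\tau>0$ with $\tau\sqrt m\le1/4$. Put

$$\Lambda=sJ,\qquad\delta=2^{-\Lambda},\qquad T=\delta^{-2}.$$

A sample consists of independent uniform digits $\sigma_0,\dots,\sigma_{J-1}\in\{0,\dots,2^s-1\}^m$. Define

$$c_0=0,\qquad c_{j+1}=c_j+\tau2^{-s(j+1)}\sigma_j,\qquad\mathcal B_j=\{u:\|u-c_j\|<2^{-j}\}.$$

For $k\ge j$,

$$\|c_k-c_j\|\le\tau\sqrt m\,2^{-sj}\le2^{-j}/4 . \tag{B.1}$$

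In particular, $\mathcal B_0\supset\dots\supset\mathcal B_J$. Define

$$\phi(u)=\sum_{j=0}^{J-1}\langle c_{j+1}-c_j,\,u-c_j\rangle\,\chi(2^j(u-c_j)),$$

$$h_\xi(u,\Theta)=\phi(u)+\tau\delta^2\Big[\hat F(\Theta/\delta)-\big(1-\chi(2^J(u-c_J))\big)\hat H(\Theta/\delta)\Big]. \tag{B.2}$$

Queries with $u\notin\mathcal B_J$ are ordinary. We call all other queries revealing.

**Lemma 6. The instance is admissible.** *For sufficiently small $\tau=\tau(m,s,z)$, instance (B.2) satisfies Assumptions 1–3 with $L_\xi=1$. Moreover, $\nabla\mathcal R(\Theta)=\tau\delta\,\nabla\hat F(\Theta/\delta)$.*

*Proof.* Constants in this proof do not depend on $\tau$. For $k\le s+1$, the $k$-th derivative of the $j$-th term of $\phi$ is at most $C\tau2^{-j(s+1-k)}$. These bounds are summable for $k\le s$.

For $k=s+1\ge2$, the derivative vanishes outside $2^{-j-1}\le\|u-c_j\|\le2^{-j}$. By (B.1), a point of this annulus satisfies

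$$\tfrac14\,2^{-j}\le\|u-c_J\|\le\tfrac54\,2^{-j}.$$

At most three indices $j$ qualify for a given $u$. So all derivatives of $\phi$ of orders $1,\dots,s+1$ are at most $C\tau$.

For the second term of (B.2), Lemma 4(1) gives the following bounds.

- Its $u$-derivatives of orders $1\le k\le s+1$ are at most $C\tau\delta^22^{Jk}\le C\tau$.
- The $u$-derivatives of orders $1\le k\le s$ of its $\Theta$-gradient are at most $C\tau\delta2^{Jk}\le C\tau$.
- Its $\Theta$-gradient is at most $C\tau\delta\sqrt T=C\tau$, and its $\Theta$-Hessian is at most $C\tau$.

For small $\tau$, all derivative conditions hold, and $\mathcal A_\xi$ is strongly concave in $\eta$.

Near $u=c_J$, every cutoff in $u$ equals $1$. Hence $\nabla_uh_\xi(c_J,\Theta)=\sum_j(c_{j+1}-c_j)=c_J$, and the maximizer is $\eta=(c_J,0)$. It follows that $\mathcal R(\Theta)$ equals a constant plus $\tau\delta^2\hat F(\Theta/\delta)$. The initial gap is at most $C\tau\delta^2T\le1$. ∎

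From now on $\tau$ is fixed, and constants may depend on it.

### B.4 WHAT $M$ ROUNDS CAN REVEAL

**Lemma 7. Bound the probability of reaching the maximizer.** *If $b<\infty$, suppose that every round has at most $C\delta^{-b}$ queries. For instance (B.2), the hypothesis of Lemma 5 holds with $\pi_*=C\delta^a$. If $s=1$ and $b<a$, take $\pi_*=C\delta^a\Lambda^M$ instead.*

*Proof.* Fix one sample. Condition on $U$, the random seed, and all other samples. Let $n_i$ be the size of its $i$-th round, with $n_i=0$ for unused rounds. Under this conditioning, $n_1$ is deterministic. We may assume $n_1\ge1$, since otherwise the sample is never queried.

**Step 1: the information after each round.** Let $\mathcal F_l$ be the $\sigma$-field generated by $c_0,\dots,c_l$. Put $l_0=0$. Let $l_i$ be the smallest $l\le J$ such that no query in the first $i$ rounds lies in $\mathcal B_l$. If there is no such $l$, put $l_i=J$.

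Outside $\mathcal B_l$, the terms of $\phi$ with $j\ge l$ vanish together with their gradients. So does the cutoff in (B.2). The answers there are therefore determined by $c_0,\dots,c_l$.

By induction, each $l_i$ is a stopping time for $(\mathcal F_l)$, and the queries of round $i+1$ are $\mathcal F_{l_i}$-measurable. Indeed, for $l<J$, the event $l_{i+1}\le l$ says that $l_i\le l$ and that those queries avoid $\mathcal B_l$. This event belongs to $\mathcal F_l$.

The digits are independent. Conditional on $\mathcal F_{l_i}$, the point $c_J$ is therefore uniform on a grid of $2^{ms(J-l_i)}$ points with mesh $\tau2^{-sJ}$.

**Step 2: the gain in one round.** Let $l_{i-1}<l\le J$. If $l_i\ge l$, some query of round $i$ lies in $\mathcal B_{l-1}$. By (B.1), it is within $3\cdot2^{-l}$ of $c_J$. A ball of this radius contains at most $C2^{m(sJ-l)}$ grid points. A union bound gives

$$\Pr(l_i\ge l\mid\mathcal F_{l_{i-1}})\le Cn_i\,2^{-m(l-sl_{i-1})}.$$

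Put $X_i=m(l_i-sl_{i-1})$. For every real $x>0$, we obtain

$$\Pr(X_i\ge x\mid\mathcal F_{l_{i-1}})\le Cn_i2^{-x}. \tag{B.3}$$

If the sample receives a revealing query, then $l_M=J$. Telescoping gives

$$\sum_{i=1}^Ms^{M-i+1}X_i=ms\,l_M=m\Lambda . \tag{B.4}$$

**Step 3: the case $b\ge a$.** Here $a\sum_{i=1}^Ms^i=m$, so (B.4) forces $X_i\ge a\Lambda$ for some $i$. By (B.3), this has probability at most $C\delta^a\,\mathbb E\sum_in_i$.

**Step 4: the case $b<a$.** For $i\ge2$, put $V_i=\max\{X_i-b\Lambda,0\}$. The size limit and (B.3) give $\Pr(V_i\ge v\mid\mathcal F_{l_{i-1}})\le C2^{-v}$ for $v>0$. For $\theta\in[1/2,1)$, integration and the tower property yield

$$\mathbb E\Big[2^{\theta\sum_{i\ge2}V_i}\,\Big|\,\mathcal F_{l_1}\Big]\le\Big(\frac C{1-\theta}\Big)^{M-1}.$$

By (3.2) and (B.4), a revealing query forces

$$\sum_{i\ge2}V_i\ge s(a\Lambda-X_1).$$

The variable $X_1$ is a nonnegative integer. Condition on it and apply Markov's inequality. The probability of a revealing query is at most

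$$Cn_1\delta^a+Cn_1(1-\theta)^{-(M-1)}\sum_{0\le x<a\Lambda}2^{-x}\,2^{-\theta s(a\Lambda-x)}, \tag{B.5}$$

where the sum is over integers and the first term covers $X_1\ge a\Lambda$. Each summand equals $\delta^a2^{-(\theta s-1)(a\Lambda-x)}$.

If $s\ge2$, choose $\theta=3/4$. The sum is geometric, and (B.5) is at most $Cn_1\delta^a$. If $s=1$, choose $\theta=1-1/\Lambda$. Each summand is then at most $2^a\delta^a$, and (B.5) is at most $Cn_1\delta^a\Lambda^M$.

Averaging over the conditioning proves the lemma. ∎

### B.5 PROOFS OF THEOREM 2 AND COROLLARY 2

**Theorem 2(i).** Choose the largest $J$ with $\tau\delta>3\varepsilon$. Then $\delta$ and $\varepsilon$ are within a constant factor of each other, so Lemma 7 applies.

Suppose an algorithm has cost at most $T/(8M\pi_*)$. By Lemmas 5 and 6, with $\sigma=\delta$, there is an instance on which

$$\mathbb E\|\nabla\mathcal R(\hat\Theta)\|^2\ge\tfrac12(\tau\delta/2)^2>\varepsilon^2 .$$

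Hence a successful algorithm has cost greater than $\delta^{-2}/(8M\pi_*)$, which is the stated bound.

**Theorem 2(ii).** Keep this choice of $\delta$, and now take $T=1/\delta$. Let a sample be a Bernoulli variable $I_\xi$ with mean $\delta^2$, and set

$$h_\xi(u,\Theta)=\tau\delta\big[\hat F(\Theta)+(I_\xi\delta^{-2}-1)\hat H(\Theta)\big].$$

Then $\mathcal R=\tau\delta\hat F$, whose initial gap is at most $C\tau$. By Lemma 4(1), we may take $L_\xi=C\tau(1+I_\xi/\delta)$. This has second moment at most $1$ when $\tau$ was chosen sufficiently small. Assumptions 1 and 2 are immediate.

Call a query revealing when $I_\xi=1$. Whether a sample is queried at all is independent of its own value $I_\xi$. Thus Lemma 5 applies with $\sigma=1$ and $\pi_*=\delta^2$. As in part (i), success requires cost greater than $\delta^{-3}/(8M)$. Both parts hold for every sufficiently large $D$, so one $D$ serves for both. ∎

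**Corollary 2.** Take instance (B.2) with $(m,s,b)=(d,1,\infty)$, for which $a=d/M$. Use its function $h_\xi$ as a scalar bottom module, followed by the identity. The proof of Lemma 6 bounds its first and second derivatives by $C\tau$, so the new instance satisfies Assumptions 1–3. Queries to this bottom module are exactly the queries analyzed in Theorem 2(i). This gives the bound $\Omega(\varepsilon^{-2-d/M})$.

When the bottom module is free, Theorem 1 applies with $m=1$ and $s=2$. Then $a\le1/2$, and the cost is $\mathcal O(\varepsilon^{-3})$. ∎
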